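# A Short Proof of Expected O(N) Convergence for Bayesian A* Road Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract** *Coughlan and Yuille showed that A\* search with an inadmissible heuristic tracks a road of length N with O(N) expected node expansions and bounded expected error, provided an order parameter is large enough. This paper derives their theorem from a calculation about a single step of the algorithm. We give each false node in the queue a weight that compares it with the true node in the queue. On average, a true expansion adds at most a constant to the total weight and a false expansion removes at least a constant. Since the total cannot become negative, the number of expansions is linear. The same calculation bounds the error and the sorting cost. It covers the Bhattacharyya heuristic and the alternative heuristics together, and it gives smaller constants.*

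Keywords: (I) Heuristic Search, (II) A*, (III) Order Parameters, (IV) Potential Functions, (V) Sequential Decoding.

## 1 Introduction

Best-first search can be exponentially slow in the worst case and yet fast on typical problems. To make this precise one needs a distribution on problem instances, as in the work of Karp and Pearl [12] or, for a different noise model, the recent work of Asai [2].

Coughlan and Yuille [5],[6] observed that a Bayesian vision problem comes with such a distribution, and they studied the road tracking model of Geman and Jedynak [8]. Their main result is Theorem 5 of [5], whose numbering we follow. It states that A* with the *Bhattacharyya heuristic* expands $O(N)$ nodes and makes $O(1)$ errors in expectation, under a condition on an order parameter. Their Theorem 8 extends this to other heuristics, and their Theorem 9 bounds the cost of sorting the queue. The proofs use Sanov's theorem, constrained optimization over types, an "onion peeling" decomposition of the tree, and estimates for series with polynomial factors.

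A shorter route is available from coding theory. A* with a heuristic linear in the depth is the stack algorithm of Zigangirov [16] and Jelinek [10], and its classical analysis carries over to roads. See [7, Section 6.9], [11], [15, Chapter 6] and, for non-uniform priors, [14]. This is the simplest earlier argument we know. It has four steps:

1. Split the false nodes into subtrees according to where they leave the true path.
2. For each false node, take a union bound over the true nodes it might outscore, or estimate the minimum score along the true path.
3. Apply a Chernoff bound to each comparison of paths.
4. Sum over the departure points and the path lengths.

Our bound on the number of expansions needs none of these steps, and we never estimate the probability of an event concerning a path. The proof has two elements: (i) the expected change of one number, the *weight of the queue*, in one expansion, and (ii) the fact that this number is nonnegative. The error bound repeats the argument with coefficients attached to the weights. Avoiding the union bound also removes one of the two factors in each of the constants of [5].

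Several ingredients are borrowed. Our constants $a$ and $b$ are the exponential moments of the classical Chernoff argument. Bounding a count by a sum of powers of likelihood ratios is standard in coding and guessing [7],[1], and sums of exponentiated scores are the additive martingales of branching random walks [3]. Burnashev and Zigangirov [4] analyzed noisy binary search by following the mass of the wrong hypotheses relative to the right one. Adding up expected changes of a potential is known as drift analysis [13]. The step that we believe to be new is to apply this to the queue of a best-first search, normalized by whichever true node it currently holds.

Section (2) describes the model and section (3) carries out the one-step calculation. Section (4) deduces Theorems 5, 8 and 9 of [5] without using any outside result. (The preliminary result of [5] on pruning concerns a different algorithm and is not treated here.) The Appendix adds a bound on the total running time.

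## 2 Formulation of the Road Tracking Problem

We use the model of [5]. Logarithms are to base 2. The search tree has depth $N$ and branching factor $Q\ge 2$. The arcs leaving a node are labelled by directions $k=1,\dots,Q$, and $|v|$ denotes the depth of node $v$.

The *true path* $x_0,x_1,\dots,x_N$ starts at the root and takes independent directions with distribution $P_{\Delta g}$. All other nodes and arcs are *false*. Given the true path, the arcs carry independent measurements $y$ from a finite alphabet, with distribution $P_{on}$ on true arcs and $P_{off}$ on false arcs. The *reward* of an arc is

$$r(y,k)=\log\frac{p(y,k)}{q(y,k)},\qquad p(y,k)=P_{on}(y)P_{\Delta g}(k),\qquad q(y,k)=\frac{P_{off}(y)}{Q}. \tag{1}$$

As in [5], rewards are finite, so we take these distributions to be positive.

The heuristic reward of $v$ is $(N-|v|)H$, where the constant $H$ is written $H_L+H_P$ in [5]. After dropping the common term $NH$, A* ranks nodes by the *score*

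$$S(v)=\sum_{\text{arcs from the root to } v}(r-H). \tag{2}$$

The queue initially holds the root. At each step A* selects a node of greatest score in the queue, breaking ties by any fixed rule. If this node has depth $N$, the algorithm stops and returns it. Otherwise it *expands* the node: it reads the measurements on the $Q$ outgoing arcs and replaces the node by its children.

Let $T$ be the number of expansions, which is also the number of selected nodes other than the root. Let $\mathit{Err}$ be the number of false arcs on the returned path.

A true node has one true child and a false node has none. Hence *the queue always holds exactly one true node*, which we call $x$.

## 3 Weighing the Queue

Fix $s>0$. Define the *weight* of a node in the queue by

$$w(v)=2^{\,s\{S(v)-S(x)\}}. \tag{3}$$

Since $x$ is itself in the queue, *the selected node has weight at least 1*. This is all that Theorem 1 will use about the selection rule.

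Call $G=2^{s(r-H)}$ the *gain* of an arc, and put $Z_t=\sum_{y,k}p^t q^{1-t}$. We need two constants:

$$a=\sum_{y,k}P_{off}(y)\,G(y,k)=QZ_s2^{-sH},\qquad b=\sum_{y,k}\frac{p(y,k)}{G(y,k)}=Z_{1-s}2^{sH}. \tag{4}$$

Thus $a$ is the expected total gain of the arcs leaving a false node, and $b$ is the expected reciprocal gain of a true arc.

The *history* consists of the measurements read so far, together with the knowledge of which generated nodes are true. It determines the weights and the next selection. The arcs leaving a node in the queue have not yet been examined. By the independence in the model, we may draw their measurements, and the true direction if the node is true, at the moment the node is expanded.

**Lemma 1.** *Condition on the history, and let $u$ be the node about to be expanded.*

*(i) If $u$ is false, its children have total weight $Xw(u)$, where $\mathbb E X=a$. The other weights do not change.*

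*(ii) If $u$ is true, its false children have expected total weight at most $ab$. The weights of the false nodes already in the queue are multiplied by a common factor $Y$, where $\mathbb E Y=b$.*

Proof. In case (i) the true node stays the same, and $X$ is the total gain of the $Q$ arcs leaving $u$.

In case (ii) the true node advances by one arc, and $Y$ is the reciprocal gain of that arc. A false child has weight $Y$ times the gain of its own arc. Given the direction and measurement of the true arc, the other $Q-1$ measurements have distribution $P_{off}$. Their expected total gain is the sum defining $a$ with one direction omitted, so it is at most $a$. The expected total weight of the false children is therefore at most $a\,\mathbb EY=ab$. ∎

## 4 Tree Search: Convergence with Inadmissible Heuristics

We now add up the changes described by Lemma 1 over a run of the algorithm. The tree is finite, so the number of steps is bounded. Hence the expected total change in any quantity determined by the history equals the expected sum of its conditional expected changes.

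### 4.1 Convergence and the Bhattacharyya Heuristic

The following theorem contains the whole probabilistic argument.

**Theorem 1.** *Suppose that $a<1$ and $b\le 1$ for some $s>0$. Then, for every $N$,*

$$\mathbb E\,T\le N+\frac{ab}{1-a}N\le\frac{N}{1-a},\qquad \mathbb E\,\mathit{Err}\le\frac{ab}{(1-a)^2}. \tag{5}$$

Proof. Let $W$ be the total weight of the false nodes in the queue. Initially $W=0$. By Lemma 1, the conditional expected change in $W$ is

$$\begin{aligned}(a-1)\,w(u)&\le-(1-a) &&\text{when a false node } u \text{ is expanded},\\ \text{at most }\ (b-1)W+ab&\le ab &&\text{when the true node is expanded}.\end{aligned} \tag{6}$$

There are at most $N$ true expansions. If $T_f$ is the number of false expansions, then

$$0\le \mathbb E\,W_{final}\le abN-(1-a)\,\mathbb E\,T_f .$$

Since $T\le N+T_f$, the first bound follows.

For a false node $v$ whose last true ancestor is $x_{N-n}$, put $e(v)=n$. Every complete path through $v$ has exactly $e(v)$ false arcs. Consider

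$$V=\sum_{v\text{ false, in the queue}} e(v)\,a^{N-|v|}\,w(v), \tag{7}$$

which also starts at 0. Expanding a false node $u$ replaces its term by $e(u)a^{N-|u|-1}Xw(u)$, so the expected change is zero. Expanding $x_{N-n}$ multiplies the old terms by a factor of mean $b\le1$, and adds new terms of expected total at most $n\,a^{n-1}\cdot ab$. This happens at most once for each $n\ge1$.

When the algorithm stops, the selected node is in the queue with depth $N$ and weight at least 1. So $\mathit{Err}\le V_{final}$, and

$$\mathbb E\,\mathit{Err}\le\mathbb E\,V_{final}\le b\sum_{n\ge1}na^n=\frac{ab}{(1-a)^2}.\qquad ∎$$

It remains to express $a$ and $b$ in the order parameters of [5]. For $0\le t\le1$ let

$$\pi_t=\frac{p^tq^{1-t}}{Z_t},\qquad H_t=\sum_{y,k}\pi_t(y,k)\,r(y,k).$$

The distribution $\pi_t$ is the product of the intensity distribution $\phi$ and the geometric distribution $\psi$ of [5], taken at $\lambda=\mu=1-t$. Each Kullback-Leibler divergence below is therefore the sum of the intensity and geometric divergences used there. From $\pi_s/q=2^{sr}/Z_s$ and $\pi_{1-s}/p=2^{-sr}/Z_{1-s}$ we read off

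$$D(\pi_s\|q)=sH_s-\log Z_s,\qquad D(\pi_{1-s}\|p)=-sH_{1-s}-\log Z_{1-s}.$$

Equation (4) becomes

$$a=Q\,2^{-D(\pi_s\|q)}\,2^{-s(H-H_s)},\qquad b=2^{-D(\pi_{1-s}\|p)}\,2^{-s(H_{1-s}-H)}. \tag{8}$$

The Bhattacharyya heuristic is $H=H_{1/2}$. Its sub-order parameters are $\Psi_1=D(\pi_{1/2}\|q)$ and $\Psi_2=D(\pi_{1/2}\|p)$.

**Theorem 2** (Theorem 5 of [5], with smaller constants). *Suppose that $\Gamma=\Psi_1-\log Q>0$. Then A\* with the Bhattacharyya heuristic satisfies*

$$\mathbb E\,T\le\frac{N}{1-2^{-\Gamma}},\qquad \mathbb E\,\mathit{Err}\le 2^{-\Psi_2}\,\frac{2^{-\Gamma}}{(1-2^{-\Gamma})^2}. \tag{9}$$

Proof. Take $s=1/2$. By (8), $a=2^{-\Gamma}<1$ and $b=2^{-\Psi_2}\le1$. Apply Theorem 1. ∎

**Comment.** Under the same hypothesis, the bounds of [5] are $C_1(\Psi_2)C_1(\Gamma)N$ and $C_1(\Psi_2)C_2(\Gamma)$. The functions $C_1(\Psi)$ and $C_2(\Psi)$ are constructed in its Appendix 2 as upper bounds for $\sum_{m\ge0}(m+1)^A2^{-m\Psi}$ and $\sum_{m\ge0}m(m+1)^A2^{-m\Psi}$, where $A>0$ depends on the alphabet sizes. In particular,

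$$C_1(\Psi)\ge\frac1{1-2^{-\Psi}}\ge1,\qquad C_2(\Psi)\ge\frac{2^{-\Psi}}{(1-2^{-\Psi})^2}.$$

So (9) implies both bounds. The factor $C_1(\Psi_2)$ and the alphabet corrections are not needed.

### 4.2 Other Heuristics

The alternative heuristics of [5] are $H=H_t$ for $0\le t\le1$, each paired with $\hat H=H_{1-t}$. Put $s=\min(t,1-t)$. The corresponding sub-order parameters are

$$\hat\Psi_1=D(\pi_s\|q),\qquad \hat\Psi_2=D(\pi_{1-s}\|p). \tag{10}$$

These are the exponents in both cases of equation (30) of [5], from which its Theorem 8 is derived. (The printed statement of that theorem lists only the case $H>\hat H$ and omits a hat on $H_P$. We follow its equation (30).)

**Theorem 3** (Theorem 8 of [5], with smaller constants). *Suppose that $H=H_t$ and $\hat\Psi_1>\log Q$. Then (9) holds with $\hat\Psi_1,\hat\Psi_2$ in place of $\Psi_1,\Psi_2$.*

Proof. We have $s>0$, because $\pi_0=q$ and $\hat\Psi_1>0$. The function $t\mapsto H_t$ is nondecreasing, since its derivative is $\ln 2$ times the variance of $r$ under $\pi_t$. Thus $H_s\le H\le H_{1-s}$, and (8) gives $a\le Q2^{-\hat\Psi_1}<1$ and $b\le2^{-\hat\Psi_2}\le 1$. The bounds (5) increase with $a$ and $b$, so the result follows. ∎

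Theorem 1 also applies when $\Psi_1\le\log Q$, provided the order parameter $K=\Psi_1+\Psi_2-\log Q=-\log (QZ_{1/2}^2)$ is positive and $H$ is suitably chosen.

**Corollary 1.** *If $K>0$, every heuristic with $\log Q-K<H\le\log Q+K$ gives $\mathbb E\,T=O(N)$ and $\mathbb E\,\mathit{Err}=O(1)$. For $H=\log Q+K$,*

$$\mathbb E\,T\le\frac N{1-2^{-K}},\qquad \mathbb E\,\mathit{Err}\le\frac{2^{-K}}{(1-2^{-K})^2}.$$

Proof. For $s=1/2$, equation (4) reads $a=2^{(\log Q-K-H)/2}$ and $b=2^{(H-\log Q-K)/2}$. Apply Theorem 1. ∎

This is the counterpart for roads of a classical fact: sequential decoding has bounded mean work per level below the cutoff rate, with the bias set equal to that rate [7].

For example, take $Q=2$, a uniform prior, $P_{on}=(0.9,0.1)$ and $P_{off}=(0.1,0.9)$. Then $Q2^{-\Psi_1}=1.2$, so Theorem 2 does not apply. But $2^{-K}=0.72$, and Corollary 1 gives $\mathbb E\,T<3.6N$.

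### 4.3 The Cost of Sorting the Queue

Following [5], keep the queue as a list in decreasing order of score, and insert each child by scanning from the front. Let $\Lambda=\max_{y,k}\{H-r(y,k)\}$. A child of the selected node has score at least $S(x)-\Lambda$, so its insertion passes only entries with at least that score.

Theorem 9 of [5] measures the sorting cost per node by the expected number of such entries, for each given depth of the true node. We bound this number over the whole period for which the true node has that depth.

Call the period during which $x_m$ is in the queue *stage $m$*. Let $B_m$ count the false nodes with score at least $S(x_m)-\Lambda$ that are in the queue at some moment of stage $m$. All quantities attached to a stage that is never reached are zero. Allowing for $x_m$ and for siblings, any child of a node selected in stage $m$ is inserted behind at most $B_m+Q$ entries.

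We now need $b<1$, which holds in Theorems 2 and 3. Indeed, $\hat\Psi_1>0$ forces $s>0$ and $p\ne q$, so $\pi_{1-s}\neq p$ and $\hat\Psi_2>0$.

**Theorem 4** (Theorem 9 of [5], with an explicit constant). *If $a<1$ and $b<1$, then for all $m$ and $N$,*

$$\mathbb E\,B_m\le\Big(2^{s\Lambda}+\frac Q{1-a}\Big)\frac{ab}{1-b}. \tag{11}$$

Proof. Let $A_m$ and $A_m'$ be the first and last values of $W$ in stage $m$, and let $T_m$ be the number of false expansions in that stage. The first line of (6) and Lemma 1(ii) give

$$0\le\mathbb EA'_m\le\mathbb EA_m-(1-a)\,\mathbb ET_m,\qquad \mathbb EA_{m+1}\le b\,\mathbb EA'_m+ab.$$

Hence $\mathbb ET_m\le\mathbb EA_m/(1-a)$. By induction from $A_0=0$, we also have $\mathbb EA_m\le ab/(1-b)$.

Each node counted by $B_m$ has weight at least $2^{-s\Lambda}$, so at most $2^{s\Lambda}A_m$ of them are present when the stage begins. At most $QT_m$ are created during it. Thus $B_m\le2^{s\Lambda}A_m+QT_m$, and we take expectations. ∎

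As [5] cautions, a bound of this kind does not by itself make the expected total time linear. Stages with many expansions may also have costly insertions. The Appendix shows that the expected total time is linear when the list is stored in a standard search tree.

## 5 Conclusion

The convergence theorem for Bayesian A* follows from a balance in the queue. On average, each step along the road supplies at most $ab$ units of weight, and each step off the road uses up at least $1-a$. The same weights control the error and the sorting cost. The order parameters of Coughlan and Yuille enter only through equation (8), which rewrites $a$ and $b$, and this is why a single argument serves for all their heuristics.

## Appendix: Bounding the Total Running Time

This appendix goes beyond [5] and is not used above. Arithmetic operations and comparisons have unit cost.

We use one published fact, due to Huddleston and Mehlhorn [9]. An initially empty sorted list can be stored in a level-linked $(2,4)$-tree so that removing the first entry takes amortized time $O(1)$, and inserting an entry that belongs behind $d$ others takes amortized time $O(\log(d+2))$.

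**Theorem 5.** *If $a<1$ and $b<1$, then A\* with this queue runs in expected time $O(N)$.*

Proof. Let $W$ and $W'$ be the total false weight before and after an expansion. As in section (4.3), each child is inserted behind at most $2^{s\Lambda}W+Q$ entries. So for any fixed $\epsilon>0$ the expansion takes amortized time $O(1+W^\epsilon)$. By Theorem 1, it suffices to find $\epsilon>0$ with $\mathbb E\sum W^\epsilon=O(N)$, where the sum is over all expansions.

The variables $X$ and $Y$ of Lemma 1 have fixed distributions on finitely many positive values. By continuity we can choose $\epsilon>0$ such that

$$\delta=\mathbb E[X^\epsilon(1-X)]>0,\qquad \beta=(\mathbb EY^{1+\epsilon})^{1/(1+\epsilon)}<1,$$

because at $\epsilon=0$ these quantities equal $1-a$ and $b$. We follow the potential $W^{1+\epsilon}$.

In a false expansion, $W'=W+(X-1)w(u)$ with $1\le w(u)\le W$. Thus $W'$ lies between $W$ and $XW$. It follows that $(X-1)(W')^{\epsilon}\le(X-1)X^\epsilon W^\epsilon$, whatever the sign of $X-1$. By convexity,

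$$(W')^{1+\epsilon}-W^{1+\epsilon}\le(1+\epsilon)(W')^{\epsilon}(W'-W)\le(1+\epsilon)\,w(u)\,W^\epsilon X^\epsilon(X-1).$$

The conditional expectation of the right side is at most $-\delta W^\epsilon$.

In a true expansion, $W'\le YW+c$, where $c=Q\max G/\min G$. By Minkowski's inequality, the conditional expectation of $(W')^{1+\epsilon}$ is at most

$$(\beta W+c)^{1+\epsilon}\le W^{1+\epsilon}-\delta W^\epsilon+C.$$

Here $C=\sup_{z\ge0}\{(\beta z+c)^{1+\epsilon}-z^{1+\epsilon}+\delta z^\epsilon\}$, which is finite because $\beta<1$.

The potential starts at zero and stays nonnegative, and there are at most $N$ true expansions. Summing over the run gives $\delta\,\mathbb E\sum W^\epsilon\le CN$. ∎
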